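# Necessary and sufficient conditions for strong uniform rates of distribution estimators under AANA samples with nonincreasing coefficients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We bound the almost sure uniform error of the kernel-type distribution estimator for asymptotically almost negatively associated (AANA) samples in terms of the dependence coefficients $q(n)$, the bandwidth and the tails. For nonincreasing $q$, consider distribution functions with $s$ bounded derivatives, and a regular, polynomially decreasing rate $b_n$ of order at least $(\log n/n)^{1/2}$. We prove that some estimator attains this rate if and only if $\sum_n q^2(n)/(nb_n^{2+\gamma})<\infty$, and that a kernel estimator then attains it. The explicit exponent $\gamma$ ranges from $1$, without a tail condition, to $1/s$, under a finite mean. In particular, the rate stated by Wu, Wu, Yang and Wang (2025) does not follow from $q(n)\to0$. For nonincreasing $q$, their theorem is valid exactly when $\sum_n n^{1/2}q^2(n)\log^{-3/2}n<\infty$. Upper bounds for density and hazard rate estimators are also derived.

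**KEYWORDS** Kernel-type distribution estimator; AANA sequences; strong uniform rate; maximal inequality; lower bound

## 1. Introduction

Let $X_1,X_2,\ldots$ be random variables with a common distribution function (d.f.) $F$, and write $\|g\|=\sup_{x\in\mathbb R}|g(x)|$. The empirical d.f. and its smoothed version are

$$F_n(x)=\frac1n\sum_{i=1}^nI(X_i\le x),\qquad \widehat F_{n,h}(x)=\int F_n(x-hu)k(u)\,du,\tag{1}$$

where $\int k=1$ and $h\ge0$. For $h>0$, the latter is the kernel estimator $n^{-1}\sum_iK((x-X_i)/h)$ with $K(x)=\int_{-\infty}^xk$. For $h=0$, it is $F_n$. Given bandwidths $h_n$, we put $\widehat F_n=\widehat F_{n,h_n}$.

For independent data, uniform convergence of $\widehat F_n$ goes back to Yamato (1973), and the Chung–Smirnov property to Winter (1979). Cai and Roussas (1992) treated $\alpha$-mixing data. Yang (2003) gave a uniform rate for $F_n$ under negative association. Recently, Ba et al. (2026) studied kernel-type estimators in another dependence class, that of $m$-LENQD sequences. We work with the following notion of Chandra and Ghosal (1996).

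**Definition 1.1.** Let $0\le q(n)\to0$. The sequence $\{X_n\}$ is AANA with coefficients $q$, written AANA$(q)$, if

$$\mathrm{Cov}[\varphi(X_n),g(X_{n+1},\ldots,X_{n+m})]\le q(n)\{\mathrm{Var}\,\varphi(X_n)\,\mathrm{Var}\,g(X_{n+1},\ldots,X_{n+m})\}^{1/2}$$

whenever $n,m\ge1$, the functions $\varphi,g$ are nondecreasing in each coordinate, and both variances are finite.

The closest earlier result is Theorem 3.1 of Wu et al. (2025). For AANA samples with bounded $F'$ and $F''$, and a second-order probability kernel, it states that

$$\|\widehat F_n-F\|=O(h_n^2)+O\big((\log n/n)^{1/2}\big)\quad\text{a.s.}\tag{2}$$

No decay rate is imposed on $q$. The proof rests on the corresponding bound for $F_n$, quoted in their Lemma A.1 from Wu and Wang (2019). The question of optimal rates is left open there.

We show that (2), and the lemma as quoted, are false in this generality, and we find what replaces them.

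1. Theorem 3.1 is an upper bound that accounts for $q$, holds uniformly in the bandwidth and has an explicit leading constant. It also gives rates when $q$ decays too slowly for (2).
2. Theorem 3.2 shows that its series condition is necessary for nonincreasing $q$. This holds for each fixed kernel and each fixed $F$ with a finite mean and a density bounded below on some interval.
3. Theorem 3.3 determines which regular polynomial rates, down to $(\log n/n)^{1/2}$, can be attained by any estimator when $q$ is nonincreasing. The kernel estimator attains all of them, while $F_n$ can lose a power of $n$.

Our maximal inequality uses the backward recursion for maxima of partial sums found in Chandra and Ghosal (1996) and Shao (2000). We apply it to the excess over a level, which gives a Gaussian term plus a polynomial term, as in inequalities of Fuk–Nagaev type. The lower bounds use two classical devices: bump perturbations, and a random choice of the target distribution (see Györfi et al., 2002, Chapter 3). The additional observation is that a bump at a random location contributes very little to $q$.

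Section 2 lists the assumptions and Section 3 the results. Section 4 works out examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Basic assumptions

Fix $\alpha\in[0,1]$ and an integer $s\ge1$. Write $a\vee b=\max(a,b)$.

**Assumptions:**

**(A1)** (i) $\{X_n\}$ is AANA$(q)$ with a common continuous d.f. $F$.
(ii) $E\min(|X_1|,R)=O(R^{1-\alpha})$ as $R\to\infty$.
(iii) $F$ has bounded derivatives of orders $1,\ldots,s$.

**(A2)** (i) $\int k=1$ and $\kappa:=\int|k|<\infty$. If $\alpha>0$, also $\int k^2<\infty$.
(ii) $\int|u|^s|k(u)|\,du<\infty$, and $\int u^jk(u)\,du=0$ for $1\le j<s$.

**(A3)** $h_n\in[0,1]$ and $h_n\to0$. For large $n$, $h_n$ is nonincreasing and $1\vee\sqrt n\,h_n$ is nondecreasing.

**(A4)** (i) $b_n>0$. For large $n$, $b_n$ is nonincreasing and $\sqrt n\,b_n$ is nondecreasing.
(ii) $\liminf_n b_n(n/\log n)^{1/2}>0$, and $n^\delta b_n$ is eventually nonincreasing for some $\delta>0$.

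**Remark 2.1.**

(C1) Condition (A1)(ii) is void for $\alpha=0$. It means $P(|X_1|>R)=O(R^{-\alpha})$ for $0<\alpha<1$, and $E|X_1|<\infty$ for $\alpha=1$.

(C2) The conditions on $F$ and $k$ under which (2) was stated correspond to $\alpha=0$, $s=2$ and $k\ge0$.

(C3) Assumption (A3) admits $h_n\equiv0$, as well as $h_n=cn^{-a}\log^\beta n$ for large $n$, with any $a,c>0$ and real $\beta$. The sequence $b_n$ is the target rate.

## 3. Main results

Put $\tau=2\alpha/(1+\alpha)$ and

$$d(y,h)=y^{1-\tau}(y\vee h)^\tau,\qquad \eta_n=d(n^{-1/2},h_n),\qquad \lambda_n=\Big(\frac{\log(1/\eta_n)+\log\log n}{2n}\Big)^{1/2}.$$

Since $n^{-1/2}\le\eta_n\le1$, we always have $\lambda_n\le(\frac12+o(1))(\log n/n)^{1/2}$. The upper bound needs no monotonicity of $q$.

**Theorem 3.1.** *Assume* (A1)(i)(ii), (A2)(i), (A3), (A4)(i) *and*

$$\sum_n\frac{q^2(n)}{n\,b_n^2\,d(b_n,h_n)}<\infty.\tag{3}$$

*Then*

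$$\sup_{h\ge h_n}\|\widehat F_{n,h}-E\widehat F_{n,h}\|\le\kappa\lambda_n+o(\lambda_n+b_n)\quad\text{a.s.}\tag{4}$$

*If* (A1)(iii) *and* (A2)(ii) *also hold, then*

$$\|\widehat F_n-F\|\le O(h_n^s)+\kappa\lambda_n+o(\lambda_n+b_n)\quad\text{a.s.}\tag{5}$$

**Remark 3.1.** With $\alpha=0$ and $h_n\equiv0$, the bound (4) covers all bandwidths at once. Take $b_n=(\log n/n)^{1/2}$. In the setting of (2), the condition

$$\sum_{n\ge2}n^{1/2}q^2(n)\log^{-3/2}n<\infty\tag{6}$$

therefore gives, for arbitrary and even data-dependent bandwidths,

$$\|\widehat F_n-F\|\le O(h_n^2)+\big(\tfrac12+o(1)\big)(\log n/n)^{1/2}\quad\text{a.s.}$$

Suppose further that $E|X_1|<\infty$ and $\int k^2<\infty$, and take $h_n=(\log n/n)^{1/4}$, the bandwidth used by Wu et al. (2025). Then the constant $1/2$ improves to $1/\sqrt8$, and (6) can be weakened to

$$\sum_{n\ge2}n^{1/4}q^2(n)\log^{-5/4}n<\infty.\tag{7}$$

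We turn to necessity, first for a given distribution and a given kernel.

**Theorem 3.2.** *Let $q(n)$ be nonincreasing with limit $0$. Let $F$ have a density bounded away from zero on some interval. Let $k$ be integrable with $\int k=1$, and assume* (A3).

(i) *Suppose that $b_n\to0$ satisfies* (A4)(i) *and*

$$\sum_n\frac{q^2(n)}{n\,b_n^2\,(b_n\vee h_n)}=\infty.\tag{8}$$

*Then there is an AANA$(q)$ sequence with common d.f. $F$ such that*

$$\limsup_n\frac{\|\widehat F_n-F\|}{b_n}=\limsup_n\frac{\|\widehat F_n-E\widehat F_n\|}{b_n}=\infty\quad\text{a.s.}$$

(ii) *If $\sum_nq^2(n)/n=\infty$, there is an AANA$(q)$ sequence with common d.f. $F$ such that $\limsup_n\|\widehat F_n-F\|>0$ a.s.*

**Remark 3.2.** The series in (3) and (8) coincide when $\alpha=1$, and also when $h_n\equiv0$. So, for $q$ and $F$ as in Theorem 3.2, condition (6) is necessary and sufficient for $\|F_n-F\|=O((\log n/n)^{1/2})$ a.s. to hold for all AANA$(q)$ samples from $F$.

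Likewise, $\sum_n q^2(n)/n<\infty$ is the exact condition for strong uniform consistency. Its sufficiency follows from (4) with $\alpha=0$ and $b_n\equiv1$, together with the uniform continuity of $F$.

Next we allow arbitrary estimators, that is, functions $\widetilde F_n(x)=\widetilde F_n(x;X_1,\ldots,X_n)$ that are measurable in the sample for each $x$. They may depend on $q$, $s$, $\alpha$ and $\{b_n\}$. Define

$$\gamma=1-\frac{2\alpha}{1+\alpha}\Big(1-\frac1s\Big)\in\Big[\frac1s,1\Big].$$

**Theorem 3.3.** *Let $q(n)$ be nonincreasing with limit $0$, assume* (A4), *and consider the series*

$$\sum_n\frac{q^2(n)}{n\,b_n^{2+\gamma}}.\tag{9}$$

(i) *If* (9) *converges, $k$ satisfies* (A2) *and $h_n=\min(1,b_n^{1/s})$, then $\|\widehat F_n-F\|=O(b_n)$ a.s. for every sequence satisfying* (A1).

(ii) *If* (9) *diverges, then for every estimator there is a sequence satisfying* (A1) *for which*

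$$\limsup_n\|\widetilde F_n-F\|/b_n=\infty\quad\text{a.s.}$$

*When $\alpha=1$, its marginal density can be taken to be at most $3/2$ times the standard normal density.*

**Remark 3.3.** Take $s=2$, $\alpha=0$ and $b_n=(\log n/n)^{1/2}$, so that (9) is the series in (6). If it diverges, then (2) fails at $h_n=(\log n/n)^{1/4}$, and no other estimator achieves that rate. Together with Remark 3.1, this shows that for nonincreasing $q$, Theorem 3.1 of Wu et al. (2025) holds if and only if (6) does. The last assertion of (ii) shows that moments beyond the first bring no further gain.

Finally, let $f=F'$, $\widehat f_n=\widehat F_n'$, $r=f/(1-F)$ and $\widehat r_n=\widehat f_n/(1-\widehat F_n)$.

**Theorem 3.4.** *Assume* (A1)–(A3), (A4)(i) *and* (3), *with $s\ge2$, $h_n>0$ and $b_n\to0$. Let $k$ be absolutely continuous with $k'\in L^1\cap L^2$. If $F(x_0)<1$, then*

$$\|\widehat f_n-f\|+\sup_{x\le x_0}|\widehat r_n(x)-r(x)|=O\Big(h_n^{s-1}+\frac{\lambda_n+b_n}{h_n}\Big)\quad\text{a.s.}$$

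**Remark 3.4.** With $b_n$ and $h_n$ as in Theorem 3.3(i), this rate is $b_n^{1-1/s}$. For $s=2$ and such kernels, the rate $(\log n/n)^{1/4}$ stated by Wu et al. (2025) thus holds under (6). If the mean is finite, it holds under (7).

## 4. Examples

Let $q(n)=n^{-a}$ with $a>0$. By Theorem 3.3, the rate $(\log n/n)^{1/2}$ is attainable if and only if $a\ge(2+\gamma)/4$. For smaller $a$, the rate

$$n^{-2a/(2+\gamma)}\log^\beta n$$

is attainable if and only if $\beta>1/(2+\gamma)$. By Theorems 3.1 and 3.2, the same statements describe $F_n$ if $\gamma$ is replaced by $1$.

**Table 1.** Worst-case behaviour for $q(n)=n^{-a}$.

| Estimator and class | Threshold for $a$ | Rate below the threshold, up to logarithms |
|---|---|---|
| $F_n$, any $F$ as in Theorem 3.2 | $3/4$ | $n^{-2a/3}$ |
| Best estimator, any $s$, $\alpha=0$ | $3/4$ | $n^{-2a/3}$ |
| Best estimator, $s=2$, $\alpha=1/2$ | $2/3$ | $n^{-3a/4}$ |
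| Best estimator, $s=2$, $\alpha=1$ | $5/8$ | $n^{-4a/5}$ |
| Best estimator, any $s$, $\alpha=1$ | $1/2+1/(4s)$ | $n^{-2as/(2s+1)}$ |

For instance, with $a=1/2$ and a normal marginal, a second-order kernel improves the worst-case rate from $n^{-1/3}$ to $n^{-2/5}$, up to logarithms.

With $a=3/5$, Theorem 3.2 shows that (2) can fail for a normal marginal and the Gaussian kernel, although $\sum_nq^2(n)<\infty$.

On the other hand, the simulation models of Wu et al. (2025) have $q(n)=O(1/n)$ and satisfy (6). A strictly stationary AANA sequence is also covered, because shifting the index in Definition 1.1 shows that it is AANA$(0)$.

## 5. Conclusion

For nonincreasing AANA coefficients, the series (9) decides which rates satisfying (A4) can be guaranteed, and kernel smoothing attains every such rate. In this range, smoothing improves on the empirical d.f. in the worst case only if the tails are controlled, and a finite mean gives the full improvement.

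We have not proved necessity for nonmonotone coefficients. Nor do we claim that the term $\lambda_n$ or the rates of Theorem 3.4 are optimal.

## References

Ba, P., Feng, Z., Shi, J., & Lyu, Y. (2026). Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications. arXiv:2610.36496.

Cai, Z., & Roussas, G. G. (1992). Uniform strong estimation under α-mixing, with rates. *Statistics & Probability Letters*, 15, 47–55.

Chandra, T. K., & Ghosal, S. (1996). Extensions of the strong law of large numbers of Marcinkiewicz and Zygmund for dependent variables. *Acta Mathematica Hungarica*, 71, 327–336.

Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

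Shao, Q. M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability*, 13, 343–356.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.

Winter, B. B. (1979). Convergence rate of perturbed empirical distribution functions. *Journal of Applied Probability*, 16, 163–173.

Wu, S., Wu, Y., Yang, W., & Wang, X. (2025). The uniformly strong consistency of kernel-type distribution estimator under asymptotically almost negatively associated samples. *Statistical Theory and Related Fields*, 9, 124–140.

Wu, Y., & Wang, X. J. (2019). On consistency of the nearest neighbor estimator of the density function and its applications. *Acta Mathematica Sinica (English Series)*, 35, 703–720.

Yamato, H. (1973). Uniform convergence of an estimator of a distribution function. *Bulletin of Mathematical Statistics*, 15, 69–78.

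Yang, S. C. (2003). Consistency of nearest neighbor estimator of density function for negative associated samples. *Acta Mathematicae Applicatae Sinica*, 26, 385–394.

## Appendix. Proofs of Theorems 3.1–3.4

We use two standard facts.

- *Hoeffding's lemma* (Hoeffding, 1963). A centred variable $\xi$ with values in an interval of length one satisfies $Ee^{\theta\xi}\le e^{\theta^2/8}$.
- *The conditional Borel–Cantelli lemma* (Williams, 1991, Section 12.15). If events $E_j$ are adapted to a filtration $\{\mathcal H_j\}$ and $\sum_jP(E_j\mid\mathcal H_{j-1})=\infty$ a.s., then a.s. infinitely many $E_j$ occur.

The constant $C$ may change from line to line. Put

$$\sigma^2(x)=F(x)(1-F(x)),\qquad T_n(x)=\max_{j\le n}\frac jn|F_j(x)-F(x)|,$$

$$\bar q_n=\frac1n\sum_{i=1}^nq(i),\qquad \rho_n(t)=n^{-1}e^{-2nt^2}+\bar q_n^{\,2}.$$

**Lemma A.1.** *Assume* (A1)(i). *If $n\sigma^2(x)\ge1$ and $t\ge0$, then*

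$$E(T_n(x)-t)_+^2\le4e^4\sigma^2(x)\rho_n(t).$$

*Proof.* As $T_n\le1$, we may assume $t\le1$. Let either $I_i=I(X_i>x)$ for all $i$, or $I_i=I(X_i\le x)$ for all $i$. Put $p=EI_i$, $\xi_i=I_i-p$ and $\sigma=\sigma(x)$. Define

$$M_{n+1}=0,\qquad M_i=(\xi_i+M_{i+1})_+,\qquad u_i(v)=\{E(M_i-v)_+^2\}^{1/2}.$$

Thus $M_1=\max_{0\le j\le n}(\xi_1+\cdots+\xi_j)$. Fix $\theta>0$ and let $\mu=Ee^{\theta\xi_1}\ge1$. We claim that for all real $v$,

$$u_i(v)\le c_ie^{-\theta v/2}+\beta_i,\qquad\text{where } c_i=\frac2\theta\mu^{(n+1-i)/2},\quad\beta_i=\sigma e^{\theta/2}\sum_{l=i}^nq(l).\tag{A.1}$$

For $i=n+1$, this reads $(-v)_+\le(2/\theta)e^{-\theta v/2}$, which is true. Suppose that (A.1) holds for $i+1$, and first let $v\ge0$. Set

$$U=(M_{i+1}-v+1-p)_+,\qquad V=(M_{i+1}-v-p)_+.$$

Then $(M_i-v)_+=I_iU+(1-I_i)V$, so

$$u_i^2(v)=pEU^2+(1-p)EV^2+\mathrm{Cov}(I_i,U^2-V^2).$$

The map $y\mapsto(y+1)_+^2-y_+^2$ is nondecreasing and lies between $0$ and $2(y+1)_+$. Hence $U^2-V^2$ is monotone in $X_{i+1},\ldots,X_n$, in the same direction as $I_i$ is in $X_i$. Definition 1.1, applied to the negatives of both functions if necessary, bounds the covariance by $2q(i)\sigma(EU^2)^{1/2}$.

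Let $S=c_ie^{-\theta v/2}+\beta_{i+1}$. The induction hypothesis and Minkowski's inequality give

$$pEU^2+(1-p)EV^2=Eu_{i+1}^2(v-\xi_1)\le S^2,\qquad (EU^2)^{1/2}=u_{i+1}(v-1+p)\le e^{\theta/2}S.$$

Therefore $u_i(v)\le S+q(i)\sigma e^{\theta/2}$, which is (A.1) for $v\ge0$. For $v<0$, the inequality $c_i\ge2/\theta$ gives

$$u_i(v)\le u_i(0)+|v|\le c_i(1+\theta|v|/2)+\beta_i\le c_ie^{-\theta v/2}+\beta_i.$$

This proves the claim.

Now take $v=nt$ and $\theta=4t\vee(n\sigma^2)^{-1/2}$. Then $\theta\le4$ and $2/\theta\le2\sigma\sqrt n$. If $\theta=4t$, Hoeffding's lemma yields $\mu^ne^{-\theta nt}\le e^{-2nt^2}$. Otherwise $4t<\theta\le1$ and $\mu\le1+\theta^2\sigma^2=1+1/n$, so $\mu^ne^{-\theta nt}\le e^{1-4nt^2}$. In both cases,

$$n^{-1}u_1(nt)\le e^2\sigma\big(n^{-1/2}e^{-nt^2}+\bar q_n\big).$$

Finally, $nT_n(x)$ is the larger of the two versions of $M_1$. Squaring and adding the two bounds proves the lemma. ∎

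**Lemma A.2.** *Assume* (A1)(i)(ii). *Let $k$ be any function with $0<\kappa=\int|k|<\infty$, square integrable if $\alpha>0$. Put*

$$D_n(h)=\sup_{h'\ge h}\sup_x\int T_n(x-h'u)|k(u)|\,du.$$

*There is $C=C(F,k,\alpha)$ such that, for $t\ge0$, $y\ge6/n$ and $0\le h\le1$,*

$$P\{D_n(h)>\kappa(t+y)\}\le\frac{C\rho_n(t)}{y^2d(y,h)}.$$

*Proof.* We may assume $y<1$. Write $d=d(y,h)\le1$ and $m=\lceil2/y\rceil\le3/y$. Choose $x_l$ with $F(x_l)=l/m$ for $1\le l<m$. Set $x_0=-\infty$, $x_m=\infty$ and $T_n(\pm\infty)=0$.

On $[x_1,x_{m-1}]$ we have $n\sigma^2(x)\ge n/(2m)\ge1$, so Lemma A.1 applies there. By monotonicity of $F_j$ and $F$,

$$T_n(x)\le\max\{T_n(x_{l-1}),T_n(x_l)\}+y/2,\qquad x_{l-1}\le x\le x_l.\tag{A.2}$$

If $\alpha=0$ or $h\le y$, put $l_0=m$. Otherwise put

$$R=(h/y)^{1/(1+\alpha)}\ge1,\qquad l_0=\lfloor mP(|X_1|\ge R)\rfloor+1.$$

Let $\Lambda=\{1\le l<m:\min(l,m-l)\le l_0\}$. Let $J=[x_{l_0},x_{m-l_0}]$ if $2l_0<m$, and $J=\emptyset$ otherwise. Terms involving an empty $J$ are omitted below. We claim that

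$$\sum_{l\in\Lambda}\sigma^2(x_l)\le\frac Cd,\qquad\frac1h\int_J\sigma^2(x)\,dx\le\frac Cd.\tag{A.3}$$

The sum is at most $2l_0^2/m$. In the first case, this is $2m\le6/y=6/d$, and $J$ is empty. In the second case, (A1)(ii) gives $P(|X_1|\ge R)\le CR^{-\alpha}$, so

$$2l_0^2/m\le C(y^{-1}R^{-2\alpha}+1)=C(d^{-1}+1).$$

Also $J\subset[-R,R]$ by the choice of $l_0$, whence

$$\frac1h\int_J\sigma^2(x)\,dx\le\frac{E\min(|X_1|,R)}h\le\frac{CR^{1-\alpha}}h=\frac Cd.$$

This proves (A.3).

Let $Z(x)=(T_n(x)-t)_+$. By (A.2), for every real $x$,

$$T_n(x)\le t+y/2+\max_{l\in\Lambda}Z(x_l)+Z(x)I(x\in J).$$

Integrating against $|k|$ and applying the Cauchy–Schwarz inequality to the last term, we get

$$D_n(h)\le\kappa(t+y/2)+\kappa\Big(\sum_{l\in\Lambda}Z^2(x_l)\Big)^{1/2}+\Big(\int k^2\Big)^{1/2}\Big(\frac1h\int_JZ^2(x)\,dx\Big)^{1/2}.$$

By Lemma A.1 and (A.3), the last two terms have second moments at most $C\rho_n(t)/d$. Markov's inequality finishes the proof. ∎

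For the lower bounds, fix a $C^\infty$ function $\psi$ with compact support in $(-1/2,1/2)$ and $0\le\psi\le1=\psi(0)$. Put $B=\max(1,\|\psi'\|,\ldots,\|\psi^{(s)}\|)$.

For $0<w\le v-u$, a *random bump of width $w$ in $[u,v]$* is the function $\chi(x)=\psi((x-z)/w)$, where the centre $z$ is uniformly distributed on the points

$$u+(l-\tfrac12)w,\qquad 1\le l\le\lfloor(v-u)/w\rfloor.$$

**Lemma A.3.** (i) *Suppose that the $X_i$ are conditionally independent given $\Theta$, and that*

$$\mathrm{Var}\,E[\varphi(X_i)\mid\Theta]\le q^2(i)\,\mathrm{Var}\,\varphi(X_i)$$

*for all $i$ and all nondecreasing $\varphi$ with $\mathrm{Var}\,\varphi(X_i)<\infty$. Then $\{X_i\}$ is AANA$(q)$.*

(ii) *Let $\chi$ be a random bump of width $w$ in $[u,v]$. Let $X$ have a continuous d.f. $G$ with $G(u)>0$ and $G(v)<1$. For nondecreasing $\varphi$ with $\mathrm{Var}\,\varphi(X)<\infty$,*

$$E\Big(\int\varphi\chi'\,dx\Big)^2\le\frac{2w}{v-u}\cdot\frac{\mathrm{Var}\,\varphi(X)}{G(u)(1-G(v))}.$$

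*Proof.* (i) For a square integrable function $g$ of later observations, conditional independence gives $\mathrm{Cov}(\varphi(X_i),g)=\mathrm{Cov}(E[\varphi(X_i)\mid\Theta],g)$. Apply the Cauchy–Schwarz inequality.

(ii) Let $\chi_1,\ldots,\chi_m$ be the possible bumps, so that $m\ge(v-u)/(2w)$. Their supports are disjoint, and integration by parts gives

$$\sum_l\Big|\int\varphi\chi_l'\,dx\Big|=\sum_l\int\chi_l\,d\varphi\le\varphi(v)-\varphi(u).$$

The expectation in (ii) is therefore at most $(\varphi(v)-\varphi(u))^2/m$. With $X'$ an independent copy of $X$,

$$\mathrm{Var}\,\varphi(X)=\tfrac12E(\varphi(X)-\varphi(X'))^2\ge G(u)(1-G(v))(\varphi(v)-\varphi(u))^2.$$

Combining the two bounds proves (ii). ∎

### A.1 Proof of Theorem 3.1

The function $d$ is nondecreasing in each argument and homogeneous of degree one. Put $W_n=1/(b_n^2d(b_n,h_n))$. Since $\sqrt n\,b_n$ is bounded away from zero, $n^{3/2}/W_n$ is within constant factors of

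$$(\sqrt n\,b_n)^2\,d(\sqrt n\,b_n,\,1\vee\sqrt n\,h_n),$$

which is eventually nondecreasing. Hence

$$n^{-3/2}W_n\le Ci^{-3/2}W_i\qquad(i\le n).\tag{A.4}$$

By the Cauchy–Schwarz inequality, $(\sum_{i\le n}q(i))^2\le4n^{1/4}\sum_{i\le n}i^{3/4}q^2(i)$. With (A.4), this yields

$$\bar q_n^{\,2}W_n\le Cn^{-1/4}\sum_{i\le n}i^{-3/4}q^2(i)W_i.$$

Fix $\epsilon\in(0,1)$ and let $N_j=\lceil(1+\epsilon)^j\rceil$. Since $\sum_{j:N_j\ge i}N_j^{-1/4}\le C_\epsilon i^{-1/4}$, condition (3) gives

$$\sum_j\bar q_{N_j}^{\,2}W_{N_j}\le C_\epsilon\sum_i\frac{q^2(i)W_i}{i}<\infty.\tag{A.5}$$

For large $N=N_j$, apply Lemma A.2 with $h=h_N$, $t=(1+\epsilon)\lambda_N$ and $y=N^{-1/2}+\epsilon b_N$. We have

$$y^2d(y,h_N)\ge\max\{\eta_N/N,\ \epsilon^3/W_N\},\qquad e^{-2Nt^2}\le\eta_N(\log N)^{-1-\epsilon}.$$

Consequently,

$$P\{D_N(h_N)>\kappa(t+y)\}\le C(\log N)^{-1-\epsilon}+C\epsilon^{-3}\bar q_N^{\,2}W_N.$$

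This is summable in $j$ by (A.5). So a.s. $D_N(h_N)\le\kappa(t+y)$ for all large $j$.

Let $N_{j-1}<n\le N=N_j$ with $j$ large. Then $N/n\le1+2\epsilon$, $h_n\ge h_N$ and $b_n\ge b_N$. Since $\sqrt n\,\eta_n$ is eventually nondecreasing, $\lambda_N\le(1+o(1))\lambda_n$. Moreover $N^{-1/2}=o(\lambda_n)$. By (1), a.s. for all large $n$,

$$\sup_{h\ge h_n}\|\widehat F_{n,h}-E\widehat F_{n,h}\|\le\frac NnD_N(h_N)\le\kappa(1+2\epsilon)\{(1+2\epsilon)\lambda_n+\epsilon b_n\}.$$

Letting $\epsilon\downarrow0$ along a sequence proves (4).

Under (A1)(iii) and (A2)(ii), Taylor's formula gives, for every $h\ge0$,

$$\|E\widehat F_{n,h}-F\|\le\frac{h^s}{s!}\|F^{(s)}\|\int|u|^s|k(u)|\,du,$$

and (5) follows. ∎

### A.2 Proof of Theorem 3.2

Choose $u<v$ and $c_0>0$ such that the density is at least $c_0$ on $[u,v]$, with $F(u)>0$ and $F(v)<1$.

**(i)** *Construction.* For $N=2^j$, put $d_j=b_N\vee h_N$ and $g_j=q^2(N)/(b_N^2d_j)$. By (8), the monotonicity of $q$ and (A.4) with $\tau=1$, we have $\sum_jg_j=\infty$. Let

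$$L_j=\min\{(g_1+\cdots+g_j)^{1/3},\ d_j^{-1/2}\}.$$

Then $L_j\to\infty$ and $L_jd_j\to0$. By the Abel–Dini theorem, $\sum_jg_j/L_j^3\ge\sum_jg_j/(g_1+\cdots+g_j)=\infty$. Define

$$a_j=L_jb_N,\qquad w_j=BL_jd_j/c_0,\qquad p_j=\min(1,c_1g_j/L_j^3),$$

where $c_1>0$ is fixed below. Then $\sum_jp_j=\infty$.

Take $j_0\ge1$ such that $w_j\le v-u$ for $j\ge j_0$. For these $j$, let $\chi_j$ be a random bump of width $w_j$ in $[u,v]$, with centre $z_j$. Let $\varepsilon_j$ equal $1,-1,0$ with probabilities $p_j/2,\ p_j/2,\ 1-p_j$. All these variables are independent, and $\Theta$ denotes their collection.

Given $\Theta$, draw the $X_i$ independently, using the d.f.

$$F+\varepsilon_ja_j\chi_j\qquad\text{for }2^{j-1}<i\le2^j,\ j\ge j_0,$$

and $F$ for the earlier indices. These are d.f.s because $a_j\|\chi_j'\|\le c_0$. Since $E\varepsilon_j=0$, every $X_i$ has d.f. $F$.

*Dependence.* For $2^{j-1}<i\le N=2^j$ and nondecreasing $\varphi$, Lemma A.3(ii) gives

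$$\mathrm{Var}\,E[\varphi(X_i)\mid\Theta]=p_ja_j^2E\Big(\int\varphi\chi_j'\Big)^2\le Cp_ja_j^2w_j\,\mathrm{Var}\,\varphi(X_i)\le C'c_1q^2(N)\,\mathrm{Var}\,\varphi(X_i).$$

Here $C'$ does not depend on $c_1$, and we take $c_1=1/C'$. As $q(N)\le q(i)$, the sequence is AANA$(q)$ by Lemma A.3(i).

*Error.* Let $G_N$ be either $F$ or $E\widehat F_N$. Let $\mathcal H_j$ be generated by $X_1,\ldots,X_{2^j}$ and the pairs $(z_l,\varepsilon_l)$ with $l\le j$. Given $\mathcal H_{j-1}$, $z_j$ and $\varepsilon_j$, the variable $\widehat F_N(z_j)-G_N(z_j)$ has mean

$$Y_j+\tfrac12\varepsilon_ja_j\vartheta_j,\qquad\vartheta_j=\int\psi(-h_Nx/w_j)k(x)\,dx,$$

where $Y_j$ depends only on $\mathcal H_{j-1}$ and $z_j$. Its conditional variance is at most $\kappa^2/N=o(a_j^2)$. Since $h_N/w_j\to0$, dominated convergence gives $\vartheta_j\to1$.

For large $j$, at least one of the values $\varepsilon_j=\pm1$ therefore makes the mean at least $3a_j/8$ in absolute value. By Chebyshev's inequality,

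$$P\{|\widehat F_N(z_j)-G_N(z_j)|\ge a_j/4\mid\mathcal H_{j-1}\}\ge p_j/4$$

for large $j$. The conditional Borel–Cantelli lemma shows that a.s. $\|\widehat F_N-G_N\|\ge L_jb_N/4$ for infinitely many $j$. This proves (i).

**(ii)** Now $\sum_jq^2(2^j)=\infty$. Use the same construction with

$$w_j=v-u,\qquad a_j=a:=c_0(v-u)/B,\qquad p_j=\min(1,c_1q^2(2^j)).$$

The dependence and error arguments apply unchanged, and give $\limsup_n\|\widehat F_n-F\|\ge a/4$ a.s. ∎

### A.3 Proof of Theorem 3.3

**(i)** For large $n$, the sequence $\sqrt n\,h_n=(\sqrt n\,b_n)b_n^{-(1-1/s)}$ is nondecreasing, so (A3) holds. Also $d(b_n,h_n)=b_n^\gamma$ for large $n$, and $\lambda_n=O(b_n)$. The assertion follows from (5).

**(ii)** We add bumps to a base distribution. Each bump either belongs to $F$ or disappears after a random time, and the observations up to that time are the same in both cases.

*Step 1: the random times.* Put $\Delta_n=q^2(n)-q^2(n+1)\ge0$, so that $q^2(i)=\sum_{n\ge i}\Delta_n$. By (A4)(ii), $b_i^{-2-\gamma}\le C(i/n)^{2\delta}b_n^{-2-\gamma}$ for $i\le n$. Hence

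$$\infty=\sum_i\frac{q^2(i)}{ib_i^{2+\gamma}}=\sum_n\Delta_n\sum_{i\le n}\frac1{ib_i^{2+\gamma}}\le C\sum_n\frac{\Delta_n}{b_n^{2+\gamma}}.$$

Let $c\in(0,1]$ be the constant of Step 2, which depends only on $\alpha$. Put

$$L_j=2\cdot4^jjB/c,\qquad A_j=16\cdot2^jj^2L_j/c.$$

Since $b_n\to0$ and the last series diverges, we can recursively choose finite sets of integers $\mathcal N_1,\mathcal N_2,\ldots$, each lying to the right of the preceding one, such that

$$\max_{n\in\mathcal N_j}A_jb_n^\gamma\le1,\qquad\max_{n\in\mathcal N_{j+1}}(j+1)b_n\le\frac15\min_{n\in\mathcal N_j}jb_n,\qquad\sum_{n\in\mathcal N_j}\frac{\Delta_n}{b_n^{2+\gamma}}\ge A_j.\tag{A.6}$$

In particular, $b_n\le1$ on these sets. Let $(p_n)_{n\in\mathcal N_j}$ be the probability vector proportional to $\Delta_nb_n^{-2-\gamma}$. Then

$$A_jp_nb_n^{2+\gamma}\le\Delta_n\qquad(n\in\mathcal N_j).\tag{A.7}$$

*Step 2: the base distribution.* We need a symmetric d.f. $H$ with a positive density, satisfying (A1)(ii)(iii), and numbers $R_n\ge1$ and $\omega_n$ such that, for $n\in\mathcal N_j$,

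$$\omega_n\ge b_n^{1/s},\qquad\inf_{[R_n,2R_n]}H'\ge\frac{c\,b_n}{2^j\omega_n},\qquad\frac{\omega_n}{R_n(1-H(2R_n))}\le\frac{2^jb_n^\gamma}c.\tag{A.8}$$

Let $\Phi$ be the standard normal d.f.

- If $\alpha=1$, then $\gamma=1/s$. Take $H=\Phi$, $R_n=1$ and $\omega_n=b_n^{1/s}$. Then (A.8) holds with $c=\min\{\Phi'(2),1-\Phi(2)\}$.

- If $0<\alpha<1$, take $H'(x)$ proportional to $(1+x^2)^{-(1+\alpha)/2}$, together with $\omega_n=b_n^{1/s}$ and $R_n=b_n^{-(1-1/s)/(1+\alpha)}$. For some $c=c(\alpha)\in(0,1]$ and all $R\ge1$, we have $H'\ge cR^{-1-\alpha}$ on $[R,2R]$ and $1-H(2R)\ge cR^{-\alpha}$. Since $R_n^{-1-\alpha}=b_n/\omega_n$ and $\omega_nR_n^{\alpha-1}=b_n^\gamma$, (A.8) follows.

- If $\alpha=0$, then $\gamma=1$. Let $R^{(j)}=\max_{n\in\mathcal N_j}b_n^{-1}$ and $H(x)=\sum_{j\ge1}2^{-j}\Phi(x/R^{(j)})$. Its derivatives are bounded because $R^{(j)}\ge1$. For $n\in\mathcal N_j$, take $R_n=R^{(j)}$ and $\omega_n=R_nb_n\ge1$. The $j$th mixture component alone gives (A.8), with the same $c$ as for $\alpha=1$.

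Put $w_n=L_j\omega_n$ for $n\in\mathcal N_j$. By (A.8) and (A.6), $w_n/R_n\le2^jL_jb_n^\gamma/c\le1$.

*Step 3: the sequence.* Independently for each $j$, generate a triple $\Theta_j=(\nu_j,z_j,\varepsilon_j)$ as follows. Draw $\nu_j\in\mathcal N_j$ according to $(p_n)$. Given $\nu_j=n$, let $\chi_j$ be a random bump of width $w_n$ in $[R_n,2R_n]$, with centre $z_j$. Let $\varepsilon_j$ be an independent symmetric sign. Put

$$\Psi_j=\varepsilon_j\,j\,b_{\nu_j}\,\chi_j.$$

The first two inequalities in (A.8) and the choice of $L_j$ give

$$|\Psi_j'|\le2^{-j-1}H',\qquad\|\Psi_j^{(\ell)}\|\le4^{-j}\quad(1\le\ell\le s).\tag{A.9}$$

Let $\zeta_j$ be fair $\{0,1\}$-valued variables and let $V_i$ be uniform on $(0,1)$. They are independent of each other and of the triples. Define

$$F=H+\sum_j\zeta_j\Psi_j,\qquad G_i=F+\sum_j(1-\zeta_j)I(i\le\nu_j)\Psi_j,\qquad X_i=G_i^{-1}(V_i).$$

By (A.9), $F$ and all the $G_i$ are d.f.s with densities between $H'/2$ and $3H'/2$. Moreover, every realization of $F$ satisfies (A1)(ii)(iii).

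*Step 4: dependence.* Let $\Xi$ record all the $\zeta_j$, together with those $\Theta_j$ for which $\zeta_j=1$. In this step we condition on $\Xi$. Then $F$ is fixed, and the remaining triples are independent with their original laws. By symmetry of the signs, each $X_i$ has d.f. $F$.

The $X_i$ are independent given $\Theta=(\Theta_j)_{j\ge1}$. For nondecreasing $\varphi$ with $\mathrm{Var}\,\varphi(X_i)<\infty$,

$$E[\varphi(X_i)\mid\Theta]=\int\varphi\,dF+\sum_{j:\zeta_j=0}I(i\le\nu_j)\int\varphi\Psi_j'\,dx.$$

The terms of the series are independent and centred. The series converges uniformly, by (A.9) and $H'\le2F'$.

We have $F(R_n)\ge1/4$ and $1-F(2R_n)\ge(1-H(2R_n))/2$. Lemma A.3(ii), (A.8) and (A.7) therefore give

$$\begin{aligned}\mathrm{Var}\,E[\varphi(X_i)\mid\Theta]&\le\sum_j\sum_{n\in\mathcal N_j,\,n\ge i}p_nj^2b_n^2\,\frac{16L_j\omega_n}{R_n(1-H(2R_n))}\,\mathrm{Var}\,\varphi(X_i)\\&\le\sum_j\sum_{n\in\mathcal N_j,\,n\ge i}A_jp_nb_n^{2+\gamma}\,\mathrm{Var}\,\varphi(X_i)\\&\le\sum_{n\ge i}\Delta_n\,\mathrm{Var}\,\varphi(X_i)=q^2(i)\,\mathrm{Var}\,\varphi(X_i).\end{aligned}$$

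By Lemma A.3(i), the conditional law of $\{X_i\}$ given $\Xi$ satisfies (A1).

*Step 5: error.* Return to the unconditional law. Let $\mathcal H_j$ be generated by all the triples, all the $V_i$, and $\zeta_1,\ldots,\zeta_j$. If $i\le\nu_j$ and $l\ge j$, then $\Psi_l$ appears in $G_i$ with coefficient one, whatever the value of $\zeta_l$. Hence $\widetilde F_{\nu_j}(z_j)$ is $\mathcal H_{j-1}$-measurable.

Put $F^{[j]}=H+\sum_{l\le j}\zeta_l\Psi_l$. Given $\mathcal H_{j-1}$, the variable $F^{[j]}(z_j)$ takes two equally likely values at distance $jb_{\nu_j}$. So the event

$$E_j=\{|\widetilde F_{\nu_j}(z_j)-F^{[j]}(z_j)|\ge jb_{\nu_j}/2\}\in\mathcal H_j$$

has conditional probability at least $1/2$. Thus a.s. infinitely many $E_j$ occur.

By (A.6), $\|F-F^{[j]}\|\le jb_{\nu_j}/4$. On $E_j$ we therefore have

$$\|\widetilde F_{\nu_j}-F\|\ge jb_{\nu_j}/4.$$

By Fubini's theorem, there is a value of $\Xi$ given which infinitely many $E_j$ still occur with probability one. By Step 4, the corresponding conditional law is the required sequence. When $\alpha=1$, its marginal density is at most $3\Phi'/2$. ∎

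### A.4 Proof of Theorem 3.4

As $k$ and $k'$ are integrable, $k(x)=\int_{-\infty}^xk'$. Hence

$$\widehat f_n(x)-E\widehat f_n(x)=\frac1{h_n}\int(F_n-F)(x-h_nu)k'(u)\,du.$$

Neither Lemma A.2 nor the proof of (4) uses the normalization $\int k=1$. Applying them to $k'$ gives

$$\|\widehat f_n-E\widehat f_n\|=O\big((\lambda_n+b_n)/h_n\big)\quad\text{a.s.}$$

Taylor's formula gives $\|E\widehat f_n-f\|=O(h_n^{s-1})$, which proves the density bound.

For the hazard rate, write

$$\widehat r_n-r=\frac{\widehat f_n-f}{1-\widehat F_n}+\frac{f\,(\widehat F_n-F)}{(1-F)(1-\widehat F_n)}.$$

By (5), $\|\widehat F_n-F\|\to0$ a.s., so both denominators are eventually bounded away from zero on $(-\infty,x_0]$. The result now follows from the density bound, (5) and the boundedness of $f$. ∎
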